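# The Optimal Risk Controls Tsallis Entropy Decay for the Linearized Potential of a Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fokker–Planck flow of the linearized potential of a neural network is known to converge at a rate exponentially small in the *largest* value of the risk. We show that the *smallest* value of the regularized risk can take its place, for arbitrary bounded data and for losses that need be neither convex nor bounded. For a frozen output weight and any monotone activation, the spectral gap is at least $\frac{\lambda}{32\tau}e^{-F/\tau}$ in every dimension, where the free energy $F$ tends to the optimal regularized risk as the temperature $\tau$ tends to zero. For a trained output weight we prove a similar dimension-free bound for powers of ReLU and for the exponential. The exponent is sharp. We also determine all strictly increasing activations for which the principle holds with a trained output weight: squareplus is one of them, while softplus and the sigmoid are not.

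**AMS Subject Classifications.** 35Q84, 60J60, 49Q22, 68T07.

## 1 Introduction

### 1.1 Problem Backgrounds and Settings

Noise is added to the training of neural networks so that the parameters can leave poor local minima. How long this takes depends on the barriers of the risk. We study these barriers for the following model.

**Definition 1.1 (A neuron and its potential).** Let $n=d-1$. For $x=(a,u)\in\mathbb R\times\mathbb R^n$ and $\lambda>0$, put
$$h_x(z)=a\,\sigma(u\cdot z),\qquad W(x)=\mathbb E_{(Z,Y)\sim\mathcal D}[\ell(h_x(Z),Y)],\qquad V(x)=W(x)+\frac\lambda2|x|^2 .$$
This is the *trained model*. In the *frozen model*, $a=1$ and the parameter is $x=u$. In both models, $V_*:=\min V$.

Akiyama [1] obtained $V$ as a linearized potential by exchanging the loss and the average over neurons in the mean field model. He studied Csiszár-type Tsallis entropies along
$$\partial_tw=\triangle w-\tau^{-1}\nabla V\cdot\nabla w. \tag{1.1}$$
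Assuming $W\le M$, he derived the rate $2\lambda\tau^{-1}e^{-2M/\tau}$ from the Bakry–Émery and Holley–Stroock [12] criteria. That argument treats $W$ as an arbitrary bounded function. After the exchange, however, $W$ is the risk of a *single* neuron. This suggests a question:

> Can the worst risk $M$ in the rate be replaced by the best risk $V_*$?

The potential may have exponentially many local minima [3]. Our starting point is that they cannot be deep. Suppose $x$ and $\bar x$ are joined by a path along which every output stays between $h_x(z)$ and $h_{\bar x}(z)$. For a quasi-convex loss, we then have
$$W\le W(x)+W(\bar x)\quad\text{along the path.} \tag{1.2}$$
Two difficulties remain. One is to turn (1.2) into a functional inequality at fixed temperature without losing a factor exponential in $d$. The other is that, once $a$ is trained, straight lines no longer have the required property, and for most activations no path has it.

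We recall the closest earlier work. The low-temperature exponent of the spectral gap is classically expressed by a critical depth [11], which must then be estimated. For general nonconvex learning problems, the bounds of [17] are exponential in $d$ and $1/\tau$. Kumar, Jha and Mukherjee [13] treat two-layer networks with frozen output weights and $\lambda$ above a threshold, leaving the Poincaré constant unspecified. Refinements of the Holley–Stroock criterion under further assumptions, such as gradient bounds or log-concavity, are given in [6]. For one neuron, [10] bounds the risk reached by gradient descent in terms of the optimal risk, and [8] characterizes the activations without suboptimal local minima on a single sample. The nearest geometric precedent is the isoperimetric inequality of Chandrasekaran, Dadush and Vempala [7] for star-shaped bodies, whose constant is proportional to the relative volume of the kernel.

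Our contributions are the following.

- We prove a dimension-free perturbation criterion in which the free energy replaces the oscillation (Lemma 3.3).
- We obtain decay of every Tsallis entropy of order $q>1$ with the sharp exponent $V_*$ (Theorem 2.3). The Shannon entropy obeys no bound of the same form (Proposition 2.5).
- We classify the strictly increasing activations for which this exponent is valid in the trained model (Theorem 2.4).

The table shows the answer to the question above. The first two rows include the variants listed in Theorem 2.4.

| Activation | Frozen model | Trained model |
|---|---|---|
| powers of ReLU, exponential | yes, dimension-free | yes, dimension-free |
| squareplus | yes, dimension-free | yes, as $\tau\to0$ |
| any other strictly increasing one | yes, dimension-free | no, if $d\ge3$ |

Section 2 states the results, Section 3 collects lemmas, and Section 4 proves the theorems. The appendix passes from the spectral gap to entropy decay.

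### 1.2 Notations

Let $\nu$ be the centered Gaussian measure with covariance $(\tau/\lambda)I$ on the parameter space, and let $\nu_n$ be the standard Gaussian measure on $\mathbb R^n$. The free energy and the Gibbs measure are
$$F:=-\tau\ln\int e^{-W/\tau}d\nu,\qquad \mu^*:=e^{(F-W)/\tau}\nu .$$
Thus $\mu^*$ is the normalization of $\gamma:=e^{-V/\tau}dx$. We have $0\le F\le\sup W$, and $F\to V_*$ as $\tau\to0$ by Laplace's method.

We denote by $\mathrm{Gap}$ the largest constant such that
$$\mathrm{Gap}\cdot\operatorname{Var}_{\mu^*}(f)\le\int|\nabla f|^2d\mu^*\qquad(f\in C_0^\infty),$$
and we set $\mathfrak a:=\limsup_{\tau\to0}\tau\ln(1/\mathrm{Gap})$. Solutions of (1.1) are given by the Markov semigroup of the closure of this Dirichlet form.

For $q>1$ and a probability density $w$ with respect to $\mu^*$, put
$$\mathcal T_q(w):=\frac1{q-1}\Big(\int w^q\,d\mu^*-1\Big).$$
Up to a positive factor independent of $w$, this is the excess of the Tsallis target functional of [1] at $w\mu^*$ over its minimum.

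## 2 Preliminaries and Main Theorems

**Assumption 2.1.** The probability measure $\mathcal D$ is supported in $\{|z|\le R\}\times\mathcal Y$, with $R>0$ and $\mathcal Y\subset\mathbb R$ compact. The functions $\sigma$ and $\ell:\mathbb R^2\to[0,\infty)$ are continuous. We use two conditions on the loss.

- **(L1)** If $s$ lies between $s_0$ and $s_1$, then $\ell(s,y)\le\max\{\ell(s_0,y),\ell(s_1,y)\}$.
- **(L2)** For each compact $\mathcal Y$ there is $L>0$ such that $\ell(s,y)\le\ell(0,y)+L(|s|+s^2)$ on $\mathbb R\times\mathcal Y$.

The squared, logistic and hinge losses satisfy both, as does the bounded loss $1-e^{-(s-y)^2}$. The following standard fact is proved in the appendix.

**Proposition 2.2.** For $q>1$ and every probability density $w_0\in L^q(\mu^*)$,
$$\mathcal T_q(w_t)\le\exp\Big(-\frac{4\min\{1,q-1\}}q\,\mathrm{Gap}\cdot t\Big)\,\mathcal T_q(w_0).$$

It therefore suffices to estimate the gap.

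**Theorem 2.3 (Main Theorem).** Assume (L1), and let $\lambda,\tau>0$.

(i) In the frozen model with monotone $\sigma$,
$$\mathrm{Gap}\ge\frac{\lambda}{32\,\tau}\,e^{-F/\tau}.$$

(ii) In the trained model, assume also (L2), and let $\sigma(s)=s_+^k$ with $k\ge1$, or $\sigma(s)=e^s$. Put $\Theta=R^2(\tau+F)/\lambda$, and let $S=4(2k\Theta)^{k/2}$ or $S=4e^\Theta$, respectively. Then
$$\mathrm{Gap}\ge\frac{\kappa\,\lambda}{3000\,\tau}\,e^{-F/\tau},\qquad \kappa:=\min\Big\{1,\ \frac1S\sqrt{\frac\lambda\tau},\ \frac{\sqrt{\lambda\tau}}{2LS}\Big\}.$$

In both cases, $\mathfrak a\le V_*$.

The free energy can itself be bounded without reference to $d$. Translating $\nu$ and applying Jensen's inequality gives $F\le\int W(x+\cdot)\,d\nu+\frac\lambda2|x|^2$ for every $x$. For example, if $\partial_s^2[\ell(\sigma(s),y)]\le\beta$ with $\beta\ge0$, then (i) gives
$$\mathrm{Gap}\ge\frac{\lambda}{32\,\tau}\exp\Big(-\frac{V_*}\tau-\frac{\beta R^2}{2\lambda}\Big).$$

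Part (ii) cannot be extended to all monotone activations.

**Theorem 2.4 (Classification of activations).** Consider the trained model with $d\ge3$ and strictly increasing $\sigma$. Fix a loss $\ell\in C^1(\mathbb R^2)$ that satisfies (L1) and (L2) and vanishes exactly on the diagonal. The following are equivalent.

(a) $\mathfrak a\le V_*$ for all compactly supported $\mathcal D$ and all $\lambda>0$.

(b) There is $K\in(0,\infty)$ such that $\mathfrak a\le KV_*$ for all finitely supported $\mathcal D$ and all $\lambda>0$.

(c) One of the functions $\sigma(s)$ and $-\sigma(-s)$ maps $\mathbb R$ onto $(0,\infty)$, and its inverse is
$$y\mapsto A\ln y+B\quad(A>0,\ B\in\mathbb R)\qquad\text{or}\qquad y\mapsto Ay^p-By^{-r}\quad(A,B,p,r>0).$$

The squareplus function $\frac12(s+\sqrt{s^2+4})$ of [5] has inverse $y-1/y$ and satisfies (c). Softplus, the sigmoid and $\tanh$ do not.

**Proposition 2.5 (Sharpness).**

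(i) In either model, for $\sigma(s)=s_+^k$ and the squared loss, no bound $\mathfrak a\le KV_*$ with $K<1$ holds for all $\mathcal D$ and $\lambda$.

(ii) In the setting of Theorem 2.3(i), there is no universal $c>0$ such that $\int w_t\ln w_t\,d\mu^*\le e^{-\Lambda t}\int w_0\ln w_0\,d\mu^*$ always holds with $\Lambda=c\lambda\tau^{-1}e^{-F/\tau}$.

## 3 Some Auxiliary Lemmas

We quote the first lemma without proof.

**Lemma 3.1 (Brenier–McCann; see [15, Proposition 1.3 and Theorem 4.4]).** Let $p_0,p_1$ be probability densities on $\mathbb R^n$. There is a gradient $T$ of a convex function that pushes $p_0$ to $p_1$. For $t\in[0,1]$, the map $T_t=(1-t)\,\mathrm{id}+tT$ pushes $p_0$ to a density $p_t$, and
$$p_0(u)=p_t(T_tu)\det\big((1-t)I+t\nabla T(u)\big)\qquad p_0\text{-a.e.},$$
where $\nabla T\succeq0$ is the Alexandrov derivative.

Deriving Poincaré inequalities from density bounds along $T_t$ is an idea found in [14, 18]. The weighted form below lets us absorb the transport distance without dependence on the dimension.

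**Lemma 3.2 (Weighted transport).** Let $\omega=e^{-U}du$ be a probability measure on $\mathbb R^n$ with $\nabla^2U\succeq I$. Let $\psi:\mathbb R^n\to[0,1]$ be Borel with $\zeta:=\int\psi\,d\omega>0$. There is a map $T$ with $\psi\circ T>0$ a.e. such that, writing $D(u)=|Tu-u|$,
$$\int\frac{\Phi(T_tu)}{\psi(Tu)}\,e^{t(1-t)D^2/2}\,d\omega(u)\le\frac2\zeta\int\Phi\,d\omega \tag{3.1}$$
for all $t\in[0,1]$ and Borel $\Phi\ge0$. Moreover, for every Borel function $(t,u)\mapsto\Phi_t(u)\ge0$,
$$\int\Big(D\int_0^1\sqrt{\Phi_t(T_tu)}\,dt\Big)^2\frac{d\omega(u)}{\psi(Tu)}\le\frac{16}\zeta\int_0^1\!\!\int\Phi_t\,d\omega\,dt. \tag{3.2}$$

*Proof.* Put $\zeta'=\int_{\{\psi\ge\zeta/2\}}\psi\,d\omega$, so that $\zeta'\ge\zeta/2$. Let $T$ be the map of Lemma 3.1 from $\omega$ to $\psi\mathbf 1_{\{\psi\ge\zeta/2\}}\omega/\zeta'$, and let $\varrho_t=p_te^U$. We have
$$\det((1-t)I+t\nabla T)\ge(\det\nabla T)^t,\qquad U(T_tu)\le(1-t)U(u)+tU(Tu)-\tfrac12t(1-t)D^2 .$$
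Lemma 3.1 therefore gives, almost everywhere,
$$\varrho_t(T_tu)\,e^{t(1-t)D^2/2}\le\varrho_1(Tu)^t\le\Big(\frac{2\psi(Tu)}\zeta\Big)^t\le\frac{2\psi(Tu)}\zeta .$$
The last step uses $\psi(Tu)\ge\zeta/2$. Since $\int(\Phi/\varrho_t)(T_tu)\,d\omega\le\int\Phi\,d\omega$, we obtain (3.1).

Next,
$$D^2\int_0^1e^{-t(1-t)D^2/2}dt\le2D^2\int_0^{1/2}e^{-tD^2/4}dt\le8 .$$
By the Cauchy–Schwarz inequality, the square in (3.2) is at most $8\int_0^1\Phi_t(T_tu)e^{t(1-t)D^2/2}dt$. Now apply (3.1). ∎

We will use the usual reduction to a median. Let $m$ be a median of $f\in C_0^\infty$ under a probability measure $\mu$. For $g=(f-m)_\pm$, write $\nabla g=\pm\mathbf 1_{\{g>0\}}\nabla f$. Then $\mu(g=0)\ge\frac12$. If $\int g^2d\mu\le C\int|\nabla g|^2d\mu$ for both signs, then $\operatorname{Var}_\mu f\le C\int|\nabla f|^2d\mu$.

**Lemma 3.3 (Free energy criterion).** Let $\omega=e^{-U}du$ be a probability measure on $\mathbb R^n$ with $\nabla^2U\succeq\rho I$, where $\rho>0$. Let $H:\mathbb R^n\to(0,1]$ be continuous and satisfy
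$$H((1-t)u+tv)\ge H(u)H(v)\qquad(u,v\in\mathbb R^n,\ 0\le t\le1). \tag{3.3}$$
Put $Q=\int H\,d\omega$. Then $H\omega/Q$ has spectral gap at least $\rho Q/32$.

Condition (3.3) says that $-\ln H$ is a $P$-function in the sense of [9].

*Proof.* By scaling we may take $\rho=1$. Let $g$ be as above, and apply Lemma 3.2 to $\psi=H\mathbf 1_{\{g=0\}}$, for which $\zeta\ge Q/2$. Almost everywhere, $g(Tu)=0$ and $H(u)\le H(T_tu)/\psi(Tu)$. Hence
$$g(u)^2H(u)\le\frac1{\psi(Tu)}\Big(D\int_0^1\big(|\nabla g|\sqrt H\big)(T_tu)\,dt\Big)^2 .$$
By (3.2), $\int g^2H\,d\omega\le32Q^{-1}\int|\nabla g|^2H\,d\omega$. ∎

In the trained model we use curved paths. Put $\xi(a)=a^{-1/k}$ if $\sigma(s)=s_+^k$, and $\xi(a)=-\ln a$ if $\sigma(s)=e^s$. For $a,c>0$ define
$$m_t(a,c)=\xi^{-1}\big((1-t)\xi(a)+t\xi(c)\big),\qquad m_t(-a,-c)=-m_t(a,c).$$
These means are monotone in $t$ and homogeneous of degree one.

**Lemma 3.4 (Paths for the output weight).**

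(i) If $ac>0$, then $t\mapsto h_{(m_t(a,c),\,(1-t)u+tv)}(z)$ is monotone for all $u,v,z$.

(ii) For Borel $\Phi\ge0$,
$$\iint_{ac>0}\int_0^1\Phi(m_t(a,c))\,dt\,d\nu_1(a)\,d\nu_1(c)\le(1+\ln2)\int\Phi\,d\nu_1 .$$

*Proof.* By symmetry, it suffices to consider positive $a$ and $c$.

(i) The output $h_{(a,u)}(z)$ equals $(u\cdot z/\xi(a))_+^k$ or $\exp(u\cdot z-\xi(a))$. Along the path, both $u\cdot z$ and $\xi(a)$ are affine in $t$. A quotient of affine functions with positive denominator is monotone.

(ii) Let $\phi$ be the density of $\nu_1$. After the substitution $\alpha=m_t(a,c)$, the weight of $\Phi(\alpha)$ on the left is
$$2\int_\alpha^\infty\!\!\int_0^\alpha\frac{|\xi'(\alpha)|}{\xi(a)-\xi(c)}\,\phi(a)\phi(c)\,da\,dc .$$
Since $|\xi'(s)|$ is decreasing and $s^2|\xi'(s)|$ is nondecreasing,
$$\xi(a)-\xi(c)\ge|\xi'(\alpha)|\Big(\alpha-a+\frac{\alpha(c-\alpha)}c\Big).$$
Use $\phi(a)\le\phi(0)$, integrate in $a$, and put $c=\alpha+s$. The weight is at most
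$$\sqrt{2/\pi}\;\phi(\alpha)\int_0^\infty e^{-\alpha s-s^2/2}\ln(2+\alpha/s)\,ds .$$
As $\ln(2+\alpha/s)\le\ln2+\sqrt{\alpha/(2s)}$, the integral is at most $(1+\ln2)\sqrt{\pi/2}$. ∎

The last lemma is the classical test function bound; compare [11].

**Lemma 3.5 (Barriers).** If $x$ and $\bar x$ lie in different components of $\{V<\beta\}$, then $\mathfrak a\ge\beta-\max\{V(x),V(\bar x)\}$.

*Proof.* Write $\beta_0$ for the maximum, and take $\beta'\in(\beta_0,\beta)$. Let $O$ be the component of $x$, and put $E=\{V\le\beta'\}$. The set $E\cap O$ is compact, so there is $f\in C_0^\infty(O)$ equal to $1$ near it. Then $\nabla f=0$ on $E$, and $\int|\nabla f|^2d\gamma\le Ce^{-\beta'/\tau}$. For every $\eta>0$, continuity of $V$ at $x$ and $\bar x$ gives
$$\inf_m\int(f-m)^2d\gamma\ge\tfrac12\min\{\gamma(E\cap O),\gamma(E\setminus O)\}\ge c_\eta e^{-(\beta_0+\eta)/\tau}.$$
Let $\tau\to0$, and then $\eta\to0$ and $\beta'\to\beta$. ∎

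## 4 Proof of the Main Theorems

### 4.1 Lower Bounds for the Spectral Gap

We prove Theorem 2.3. In the frozen model, the output is monotone along every segment. By (L1), $H=e^{-W/\tau}$ satisfies (3.3). Lemma 3.3 with $\omega=\nu$ proves (i).

We turn to (ii). The additional difficulty is that a path may have to cross $a=0$.

**Size of the activation.** Put $\Sigma(u)^2=\mathbb E[\sigma(u\cdot Z)^2]$ and $j=1+F/\tau$. Since $\mu^*\le e^{F/\tau}\nu$, Hölder's inequality gives, for $|z|\le R$,
$$\int\sigma(u\cdot z)^2d\mu^*\le e\Big(\int\sigma(u\cdot z)^{2j}d\nu\Big)^{1/j}.$$
Under $\nu$, the variable $u\cdot z$ is centered Gaussian with variance at most $R^2\tau/\lambda$. The right side is therefore at most $e(2k\Theta)^k$ or $e^{1+2\Theta}$, respectively. In both cases it is at most $S^2/4$, so
$$\mu^*(\Sigma>S)\le\tfrac14 . \tag{4.1}$$

**Construction of paths.** Put $\delta=S^{-1}\min\{1,\tau/(2L)\}$. Consider $(a,u)$ and $(b,v)$ with $ab\ne0$ and $\Sigma(v)\le S$. If $ab>0$, let $c=b$. If $ab<0$, let $c$ be any number with $ac>0$ and $|c|\le\delta$. Join $(a,u)$ to $(c,v)$ as in Lemma 3.4, and then join $(c,v)$ to $(b,v)$ by a segment. We claim that
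$$W\le W(a,u)+W(b,v)+\tau\quad\text{along this path.} \tag{4.2}$$

The output is monotone on each of the two legs. By (L1), the loss on the path is at most the largest of its values at the three vertices. This proves the claim when $c=b$.

If $ab<0$, then $0$ lies between $h_{(a,u)}(z)$ and $h_{(b,v)}(z)$, because $\sigma\ge0$. By (L1) and (L2),
$$\ell(h_{(c,v)},y)\le\ell(h_{(a,u)},y)+\ell(h_{(b,v)},y)+L\big(|h_{(c,v)}|+h_{(c,v)}^2\big).$$
The right side bounds the loss at all three vertices. Its last term has expectation at most $L(\delta S+\delta^2S^2)\le\tau$. This proves (4.2).

**Comparison of two slices.** Dilate the parameter space by $\sqrt{\lambda/\tau}$. Then $\nu$ becomes $\nu_1\otimes\nu_n$ and the gap is divided by $\lambda/\tau$. The paths keep their form, and when $ab<0$ every $c$ with $ac>0$ and $|c|\le\kappa$ is allowed. Write $H=e^{-W/\tau}$ in the new coordinates, and put $Q=e^{-F/\tau}$.

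Let $g=(f-m)_\pm$ as in Section 3, and let $E=\{g=0\}\cap\{\Sigma\le S\}$. Define
$$\psi_b=(H\mathbf 1_E)(b,\cdot),\qquad\zeta(b)=\int\psi_b\,d\nu_n,\qquad N(a)=\int(g^2H)(a,\cdot)\,d\nu_n,$$
$$J_0(a)=\int(|\partial_ag|^2H)(a,\cdot)\,d\nu_n,\qquad J_1(a)=\int(|\nabla_ug|^2H)(a,\cdot)\,d\nu_n,\qquad\Psi(a)=\int_0^a\sqrt{J_0}.$$
By (4.1), $\int\zeta\,d\nu_1=Q\mu^*(E)\ge Q/4$.

Fix an allowed triple $(a,b,c)$ with $\zeta(b)>0$. Take $T$ from Lemma 3.2 for $\nu_n$ and $\psi_b$, and write $m_t=m_t(a,c)$. For almost every $u$ we have $(b,Tu)\in E$. By (4.2), $H(a,u)\le eH/\psi_b(Tu)$ along the path from $(a,u)$ to $(b,Tu)$. Since $g$ vanishes at the endpoint,
$$\begin{aligned}(g\sqrt H)(a,u)\le\sqrt{\frac e{\psi_b(Tu)}}\,\Big\{&\int_0^1\big(|\partial_ag|\sqrt H\big)(m_t,T_tu)\,|\dot m_t|\,dt+\Big|\int_c^b\big(|\partial_ag|\sqrt H\big)(\alpha,Tu)\,d\alpha\Big|\\&+D\int_0^1\big(|\nabla_ug|\sqrt H\big)(m_t,T_tu)\,dt\Big\}.\end{aligned}$$
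Take the $L^2(\nu_n)$ norm. For the first two terms, use Minkowski's integral inequality and (3.1). For the third, use (3.2). After squaring we obtain
$$\zeta(b)N(a)\le6e\Big\{(\Psi(a)-\Psi(c))^2+(\Psi(c)-\Psi(b))^2+8\int_0^1J_1(m_t(a,c))\,dt\Big\}. \tag{4.3}$$
This is trivial if $\zeta(b)=0$. It no longer involves $T$, so no measurable selection of transport maps is needed.

**Averaging over the slices.** Let $a$ and $b$ be independent with law $\nu_1$. If $ab>0$, set $c=b$. Otherwise, draw $c$ from $\nu_1$ conditioned on $\{ac>0,\ |c|\le\kappa\}$. Put $\varepsilon=\nu_1((0,\kappa])$, so that $\kappa/3\le\varepsilon\le1/2$.

The law of $(a,c)$ is at most $\varepsilon^{-1}\mathbf 1_{\{ac>0\}}\nu_1\otimes\nu_1$. The law of $(c,b)$, restricted to the event $ab<0$, is at most $(2\varepsilon)^{-1}\nu_1\otimes\nu_1$. The Gaussian Poincaré inequality gives
$$\iint(\Psi(a)-\Psi(c))^2\,d\nu_1\,d\nu_1\le2\int J_0\,d\nu_1 .$$
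Taking expectations in (4.3) and using Lemma 3.4(ii), we find
$$\frac Q4\int g^2H\,d\nu\le\frac{6e}\varepsilon\int\big(3J_0+8(1+\ln2)J_1\big)\,d\nu_1\le\frac{252\,e}\kappa\int|\nabla g|^2H\,d\nu .$$
Since $1008e<3000$, this proves (ii).

Finally, as $\tau\to0$ we have $F\to V_*$, and $\kappa$ is bounded below by a multiple of $\sqrt\tau$. Hence $\mathfrak a\le V_*$ in both cases. ∎

### 4.2 Classification of Activations

We prove Theorem 2.4. Clearly (a) implies (b). The substitution $\sigma(s)\to-\sigma(-s)$, $x\to-x$ leaves the model unchanged. The next two paragraphs show that (b) implies (c).

**Connectedness of interpolants.** Assume (b). Fix distinct $x,\bar x$ such that $E=\{z:h_x(z)=h_{\bar x}(z)\}$ is nonempty. We claim that there is a compact connected set $\mathcal C\ni x,\bar x$ all of whose neurons agree with $h_x$ on $E$.

Choose a dense sequence $(z_i)$ in $E$. Let $W_N$ be the risk for the uniform distribution on $(z_i,h_x(z_i))$, $i\le N$. With $\varrho=\max\{|x|,|\bar x|\}$, each of $V(x)$, $V(\bar x)$ and $V_*$ is at most $\lambda\varrho^2/2$. By (b) and Lemma 3.5, $x$ and $\bar x$ lie in one component of $\{V<(K+2)\lambda\varrho^2/2\}$. They therefore lie in one component of
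$$\{W_N\le(K+2)\lambda\varrho^2/2\}\cap\mathbb B,$$
where $\mathbb B$ is the closed centered ball of radius $\varrho\sqrt{K+2}$.

A decreasing intersection of compact connected sets is connected. Letting $\lambda\downarrow0$ shows that $x$ and $\bar x$ lie in one component of $\{W_N=0\}\cap\mathbb B$. These components decrease with $N$, and their intersection is the required set $\mathcal C$.

**A functional equation.** Suppose that $\sigma(s_1)<0<\sigma(s_2)$. The two parameters $(1/\sigma(s_i),s_ie_1)$ both give the output $1$ at $z=e_1$. Any connected set containing them meets $\{a=0\}$, where the output is $0$. This contradicts the claim. So $\sigma$ does not change sign, and being strictly increasing it has no zero. We may assume $\sigma>0$.

Let $I=\ln\sigma(\mathbb R)$ and $G(s)=\sigma^{-1}(e^s)$. Then $G$ is an increasing homeomorphism from the open interval $I$ onto $\mathbb R$. For small $\beta>0$, take $x=(1,e_1)$ and $\bar x=(e^{-\beta},e_2)$. For $s\in I_\beta:=I\cap(I-\beta)$, both neurons give the output $e^s$ at $z=G(s)e_1+G(s+\beta)e_2$.

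For every $\theta\in[0,\beta]$, the connected set $\mathcal C$ contains a point $(e^{-\theta},u)$. That point satisfies
$$G(s+\theta)=u_1G(s)+u_2G(s+\beta)\qquad(s\in I_\beta).$$
So all these translates lie in one space of functions on $I_\beta$, of dimension at most two.

We finish by the classical argument for such spaces; compare [2]. The space is closed under distributional limits, so difference quotients show that it contains $G$, $G'$ and $G''$. The linear relations among these three on $I_\beta$ form a nonzero subspace of $\mathbb R^3$, which decreases as $\beta\downarrow0$. Hence $G$ solves on all of $I$ a nontrivial homogeneous linear equation of order at most two with constant coefficients.

Such a solution extends continuously to $\mathbb R$. As $G$ is unbounded at both ends of $I$, we get $I=\mathbb R$. Nonreal characteristic roots contradict monotonicity. Among the remaining solutions, the only increasing bijections of $\mathbb R$ are $As+B$ and $Ae^{ps}-Be^{-rs}$, with parameters as in (c). This proves (c).

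Now assume (c), with $\sigma>0$. If the inverse is logarithmic, then (a) follows from Theorem 2.3(ii) after rescaling the inputs and the first argument of $\ell$. It remains to treat $G(s)=Ae^{ps}-Be^{-rs}$.

**Existence of paths.** We show that any $x=(a,u)$ and $\bar x=(b,v)$ are joined by a path on which
$$V\le V(x)+V(\bar x). \tag{4.4}$$
It suffices that the outputs stay between $h_x$ and $h_{\bar x}$, and that the squared norm stays at most $|x|^2+|\bar x|^2$. If $ab\le0$, use the polygonal path through $(0,u)$ and $(0,v)$. If $a=b$, use the segment. In the remaining case we may assume $a,b>0$, by symmetry.

For each $s$, the function $\theta\mapsto G(s-\theta)$ solves
$$y''+(p-r)y'-pr\,y=0 .$$
A solution has no positive local maximum and no negative local minimum. Thus the boundary value problem between $\ln a$ and $\ln b$ is uniquely solvable. On that interval, its solutions $y_1,y_2$ with boundary values $(1,0)$ and $(0,1)$ satisfy $y_1,y_2\ge0$ and $y_1+y_2\le1$. By uniqueness,
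$$G(s-\theta)=y_1(\theta)\,G(s-\ln a)+y_2(\theta)\,G(s-\ln b).$$
The inequality $h_{(e^\theta,u')}(z)\le e^s$ is equivalent to $u'\cdot z\le G(s-\theta)$, and likewise with $\ge$. Hence the path $\theta\mapsto(e^\theta,\,y_1(\theta)u+y_2(\theta)v)$ has both required properties.

**Reduction to a ball.** We use a Lyapunov-type argument, as in [4]. Let $X(a,u)=(a/r,u)$. With $s=u\cdot z$,
$$X\cdot\nabla_xh_x(z)=h_x(z)\Big(\frac1r+\frac{s\sigma'(s)}{\sigma(s)}\Big).$$
The bracket lies in $[0,1/r+1/p]$, because $s\sigma'(s)/\sigma(s)=(G/G')(\ln\sigma(s))$.

By (L1) and $\ell(y,y)=0$, we have $h\,\partial_1\ell(h,y)\ge0$ unless $h$ lies between $0$ and $y$. This expression is therefore bounded below on $\mathbb R\times\mathcal Y$. It follows that $X\cdot\nabla V\ge c|x|^2-C$ for some $c,C>0$.

For $g\in C_0^\infty$, integration by parts gives
$$\int(X\cdot\nabla V)g^2\,d\gamma=\tau\int\big(g^2\operatorname{div}X+2gX\cdot\nabla g\big)\,d\gamma .$$
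By Young's inequality, there are a closed ball $\mathbb B$ and a constant $C$, independent of $\tau\le1$, such that
$$\int g^2d\gamma\le C\int_{\mathbb B}g^2d\gamma+C\int|\nabla g|^2d\gamma. \tag{4.5}$$
A cutoff extends (4.5) to $g=f-m$, with $f\in C_0^\infty$ and $m\in\mathbb R$.

**The estimate on the ball.** Fix $\eta>0$ and a minimizer $x_*$ of $V$. By (4.4), for each $x\in\mathbb B$ there is a connected finite union $\Omega_x$ of open balls that contains $x$ and $x_*$, on which $V<V(x)+V_*+\eta$. Choose a neighborhood $O_x\subset\Omega_x$ of $x$ on which $V>V(x)-\eta$.

Finitely many sets $O_{x_i}$ cover $\mathbb B$. Let $m$ be the Lebesgue mean of $f$ over a fixed ball contained in every $\Omega_{x_i}$. The Lebesgue Poincaré inequality on $\Omega_{x_i}$ gives
$$\int_{O_{x_i}}(f-m)^2d\gamma\le C_ie^{-(V(x_i)-\eta)/\tau}\int_{\Omega_{x_i}}|\nabla f|^2dx\le C_ie^{(V_*+2\eta)/\tau}\int|\nabla f|^2d\gamma,$$
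with $C_i$ independent of $\tau$. Summing and using (4.5) yields $\mathfrak a\le V_*+2\eta$. This proves (a). ∎

### 4.3 Sharpness

We prove Proposition 2.5, taking $n=1$.

**The exponent.** Let $\ell(s,y)=(s-y)^2$, and let $\mathcal D$ be uniform on $\{(1,1),(-1,1)\}$. Then
$$W=\tfrac12+\tfrac12\big(a|u|^k-1\big)^2 .$$
In both models, $V\ge1$ on $\{u=0\}$, while $V\le\frac12+\lambda$ at $a=1$, $u=\pm1$. For $\lambda<\frac12$, Lemma 3.5 gives $\mathfrak a\ge\frac12-\lambda$, whereas $V_*\le\frac12+\lambda$. Letting $\lambda\to0$ proves (i).

**The Shannon entropy.** Take $\sigma(s)=s_+$, $\ell(s,y)=\min\{(s-y)^2,1\}$, $\mathcal D=\delta_{(1,0)}$ and $\lambda=\tau$. Then $\nu=\nu_1$ and $\lambda\tau^{-1}e^{-F/\tau}\ge\frac12$. Decay at rate $\Lambda$ implies, by differentiation at $t=0$ and approximation, the logarithmic Sobolev inequality
$$\Lambda\int g^2\ln\frac{g^2}{\int g^2d\mu^*}\,d\mu^*\le4\int|g'|^2d\mu^* .$$
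Let $g=\min\{(u-1)_+,1\}$. Since $\mu^*(g>0)\le e^{-1/\tau}$, Jensen's inequality bounds the integral on the left below by $\tau^{-1}\int g^2d\mu^*$. As $W=1$ on the support of $g$, the ratio $\int|g'|^2d\mu^*/\int g^2d\mu^*$ does not depend on $\tau$. Thus $\Lambda=O(\tau)$, which proves (ii). ∎

## A Appendix

### A.1 From the Spectral Gap to Tsallis Entropies

We prove Proposition 2.2 by a standard argument; compare [19]. First let $w_0$ be bounded and bounded away from zero, and put $N=\int w_t^q\,d\mu^*$. Then
$$N'=-\frac{4(q-1)}q\int|\nabla w_t^{q/2}|^2d\mu^*\le-\frac{4(q-1)}q\,\mathrm{Gap}\,\Big(N-\Big(\int w_t^{q/2}d\mu^*\Big)^2\Big).$$
If $q\le2$, the subtracted square is at most $1$ by Jensen's inequality. If $q>2$, Hölder's inequality and concavity bound it by
$$N^{\frac{q-2}{q-1}}\le1+\frac{q-2}{q-1}(N-1).$$
In both cases $N'\le-\frac4q\min\{1,q-1\}\,\mathrm{Gap}\,(N-1)$, and Gronwall's inequality applies. General $w_0$ follow by approximation, since the semigroup is a contraction on $L^q(\mu^*)$ [16]. ∎
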